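\documentclass{article}

\usepackage{microtype}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Regularization Is Hard to Beat under Poisoning Attacks: Sharp Computational Limits Using the Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far efficient learners can improve Farokhi's guarantee for regularization under data poisoning. A fraction $\beta$ of the training data comes from a distribution within Wasserstein distance $w$ of the clean one, which is fitted exactly by a linear model of dual norm at most $B$. With $r=\beta wB$, that guarantee bounds the clean absolute error by $2r$. We show that a norm-constrained fit achieves $r/(1-\beta)$ and that beating $\min\{r,1\}$ is computationally hard, although exhaustive search achieves $2\beta/(1-\beta)$ for every $w$. For the $1$-norm, we prove NP-hardness, even if the learner may return any linear model or any ReLU network of fixed size. For the $2$-norm, we prove that statistical query learners, with arbitrary outputs, need the accuracy of almost $d^2$ samples in dimension $d$. The attacks change no labels. The bounds extend to a class of convex losses that includes the quadratic and logistic losses. Up to the factor $1-\beta$, the limit is always the Bayes risk of a label flipped with probability $\min\{r,1\}/2$.
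\end{abstract}

\section{Introduction}
In a data poisoning attack, an adversary plants records in a training dataset so that the trained model performs badly on clean data. Two natural measures of an attack are the fraction $\beta$ of planted records and the Wasserstein distance $w$ between their distribution and the clean one.

Farokhi~\cite{farokhi} showed that penalizing the Lipschitz constant of the loss, with weight $\beta w$, certifies the performance of the trained model on clean data. The argument replaces the attack by a Wasserstein ball of radius $\beta w$. This discards information: moving one record in a thousand by a thousand units is treated like moving every record by one unit. In the first case almost all the data is intact, and one may expect a better defence to find the few bad records and ignore them.

In this paper, we show that the discarded information is statistically valuable but computationally hard to use. Let the labels lie in $[-1,1]$, let the clean data be fitted exactly by a linear model of dual norm at most $B$, and put $r=\beta wB$. For a given loss, let $\Psi(r)$ be the Bayes risk of predicting a sign that is flipped with probability $\min\{r,1\}/2$. Up to arbitrarily small additive terms, we prove the following.
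\begin{itemize}
\item A norm-constrained convex program achieves clean risk $\Psi(r/(1-\beta))\le\Psi(r)/(1-\beta)$. Exhaustive search achieves $\Psi(2\beta/(1-\beta))$ (Theorem~\ref{thm:upper}).
\item For the $1$-norm, it is NP-hard to beat $\Psi(r)$ with any model whose level sets are built from a bounded number of halfspaces. This is our main result (Theorem~\ref{thm:np}).
\item For the $2$-norm, no model of any form that beats $\Psi(r)$ can be found efficiently by statistical queries with the accuracy of $d^{2-\Omega(1)}$ samples. On the same instances, exhaustive search needs $O(d)$ samples (Theorem~\ref{thm:sq}).
\end{itemize}
The lower bounds hold for every fixed $\beta$, $w$ and $B$. If $\beta\to0$ with $r$ fixed, the statistically optimal risk tends to zero, while the best risk of the efficient learners above tends to exactly $\Psi(r)$. For the absolute loss and $r\le1/2$, such learners can improve the bound of~\cite{farokhi} by a factor of $2(1-\beta)$, and by no factor above $2$.

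Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:W} collects what we need about the Wasserstein distance. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds. Sections~\ref{sec:regression} and~\ref{sec:example} evaluate them for regression models, and Section~\ref{sec:conc} lists what remains open.

\section{Related Work}\label{sec:related}
The analysis in~\cite{farokhi} builds on Wasserstein distributionally-robust optimization~\cite{esfahani} and was motivated by $\infty$-norm regularization of support vector machines~\cite{demontis}. Statistical limits of regression under Wasserstein perturbations are studied in~\cite{zhu,chao,nietertkuhn}. In~\cite{ngs}, the adversary may both perturb all records and add arbitrary outliers. The adversary of~\cite{farokhi} is weaker, since the same records must obey both budgets. This makes lower bounds more demanding.

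For classification with margin $\gamma$, convex surrogate losses cannot guarantee an error below the order of $\beta/\gamma$~\cite{long,bendavid}. Running-time lower bounds for proper learning with a margin appear in~\cite{dkm19,dkm20}. Weak learning under an arbitrarily small noise rate is NP-hard for halfspace outputs~\cite{fgrw}, and for functions of boundedly many halfspaces~\cite{ghoshal}. These results do not track the transport cost of the noise, which we need up to a factor $1+o(1)$. The closest sharp threshold is that of Cheraghchi et al.~\cite{cheraghchi}, for Boolean assignments to majority constraints under the Unique Games Conjecture. Pairwise independent distributions for majority were also applied to learning in~\cite{dls}.

Our reduction uses Chan's direct sum of tests based on a pairwise independent subgroup~\cite{chan}. Lemma~\ref{lem:decouple} adapts the replacement argument of~\cite{ow,chan}, and the sorting of real weights into buckets comes from work on ordering problems~\cite{ghmrc,amw}. We add a pair of distributions that hides a label at essentially the least possible transport cost (Lemma~\ref{lem:gadget}), an encoding that preserves this cost (Lemma~\ref{lem:complete}), and a bucketing argument for sums of many arbitrary weights (Lemma~\ref{lem:sound}).

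The statistical query bound uses the hidden-direction method of~\cite{dks17}, which was extended to singular distributions in~\cite{dkrs,dgklp}. Three matched moments give nearly quadratic lower bounds for robust Gaussian regression~\cite{dks19,adil}, where the outliers have no transport budget. The new point in Theorem~\ref{thm:sq} is that the moments can be matched at a cost that meets the upper bound.

\section{Wasserstein Distance}\label{sec:W}
Records are pairs $(x,y)\in\RR^d\times[-1,1]$. Let $\|\cdot\|$ be the $1$-norm or the $2$-norm, and let $\|\cdot\|_*$ be its dual. The cost of a coupling of two distributions with finite first moments is $\E\{\|x-x'\|+|y-y'|\}$. The Wasserstein distance $\W$ is the least cost of a coupling. By Kantorovich--Rubinstein duality,
\begin{align}\label{eq:dual}
\W(\PP_1,\PP_2)=\sup\big\{\E^{\PP_1}\{f\}-\E^{\PP_2}\{f\}: f\text{ is $1$-Lipschitz}\big\}.
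\end{align}
A coupling \emph{preserves labels} if $y=y'$ almost surely. The next lemma lets us design the training distribution first and recover the poison from it.

\begin{lemma}\label{lem:mixture}
Let $\DD$ and $\PP$ have labels in $\{\pm1\}$, with $\DD\ge(1-\beta)\PP$ as measures. Suppose that they have a label-preserving coupling of cost at most $\beta w$. Then $\QQ:=(\DD-(1-\beta)\PP)/\beta$ is a distribution, and it has a label-preserving coupling with $\PP$ of cost at most $w$.
\end{lemma}

\begin{proof}
The measure $\QQ$ is nonnegative and has the same label marginal as $\DD$ and $\PP$. The conditional distributions given $y$ satisfy $\QQ_y-\PP_y=(\DD_y-\PP_y)/\beta$. By~\eqref{eq:dual}, $\W(\QQ_y,\PP_y)=\W(\DD_y,\PP_y)/\beta$. Now average over $y$.
\end{proof}

\section{Regularized Learning Against Poisoning Attacks}\label{sec:upper}
Fix rational constants $\beta\in(0,1)$, $w>0$ and $B\ge1$, and let $r:=\beta wB$. An \emph{instance} is a pair of distributions $(\PP,\QQ)$ such that $\W(\QQ,\PP)\le w$ and $y=\theta_*^\top x$ holds $\PP$-almost surely for some $\theta_*$ with $\|\theta_*\|_*\le B$. It is \emph{clean-label} if some label-preserving coupling of $\QQ$ and $\PP$ has cost at most $w$. The learner knows the constants and receives independent samples from
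\[
\DD=(1-\beta)\PP+\beta\QQ .
\]
It returns a model $h:\RR^d\to[-1,1]$, whose \emph{risk} is $\E^{\PP}\{\ell(h(x),y)\}$. Requiring an exact fit isolates the damage done by the poison, and it only strengthens the lower bounds. We consider the following losses.

\begin{assumption}\label{ass:loss}
The loss $\ell:[-1,1]^2\to[0,\infty]$ is jointly convex, with $\ell(y,y)=0$ and $\ell(-t,-y)=\ell(t,y)$. The function $\varphi(t):=\ell(t,1)$ is continuous as a map into $[0,\infty]$ and is finite for $t>-1$.
\end{assumption}

It follows that $\varphi$ is nonincreasing and that $\ell(t,y)=\varphi(ty)$ for $y=\pm1$. Define
\begin{align}\label{eq:psi}
\Psi(\rho):=\min_{t\in[-1,1]}\Big[\Big(1-\frac\rho2\Big)\varphi(t)+\frac\rho2\,\varphi(-t)\Big],\qquad 0<\rho\le1.
\end{align}
There is a minimizer $\lambda_\rho\in[0,1]$, and by convexity we may take $\lambda_1=0$. For $\rho>1$, set $\Psi(\rho):=\varphi(0)$ and $\lambda_\rho:=0$. For $t\ge0$, the bracket in~\eqref{eq:psi} is affine in $\rho$ with nonnegative slope and intercept. Hence $\Psi$ is nondecreasing and $\Psi(c\rho)\le c\Psi(\rho)$ for $c\ge1$. In particular, $\Psi$ is continuous. It converts absolute error into risk, as follows.

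\begin{lemma}\label{lem:calibrate}
If $(s,y)\in[-1,1]^2$ is random and $\E\{|s-y|\}\le\rho$, then $\E\{\ell(\lambda_\rho s,y)\}\le\Psi(\rho)$.
\end{lemma}

\begin{proof}
For $y\ge s$, we have $(s,y)=\frac{y-s}{2}(-1,1)+\frac{1+s}{2}(1,1)+\frac{1-y}{2}(-1,-1)$. Convexity gives
\[
\ell(\lambda_\rho s,y)\le\varphi(\lambda_\rho)+\tfrac12|y-s|\,\big(\varphi(-\lambda_\rho)-\varphi(\lambda_\rho)\big).
\]
By symmetry, this also holds for $y<s$. The last factor is nonnegative, so the claim follows by taking expectations.
\end{proof}

Let $\clip$ denote projection onto $[-1,1]$. We regularize by a constraint:
\begin{align}\label{eq:lad}
\min_{\|\theta\|_*\le B}\ \frac1n\sum_{i=1}^n|\theta^\top x_i-y_i|.
\end{align}
Standard arguments give the benchmarks for our lower bounds.

\begin{theorem}\label{thm:upper}
Let $\varepsilon\in(0,1)$ and $\E^{\DD}\{\|x\|^2\}\le X^2$. Put $\kappa=d$ for the $1$-norm and $\kappa=1$ for the $2$-norm. With probability at least $9/10$, the model $h(x)=\lambda_\rho\clip(\hat\theta^\top x)$ has risk at most $\Psi(\rho)$ in each of the following cases.
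\begin{enumerate}
\item[(i)] $\hat\theta$ solves~\eqref{eq:lad}, $n\ge400\kappa B^2X^2/\varepsilon^2$, and $\rho=(r+\varepsilon)/(1-\beta)$.
\item[(ii)] $\hat\theta$ minimizes the number of $i$ with $\theta^\top x_i\ne y_i$, $n\ge Cd/\varepsilon^2$ for an absolute constant $C$, and $\rho=2(\beta+\varepsilon)/(1-\beta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $|\theta_*^\top x-y|$ is $B$-Lipschitz and vanishes under $\PP$. Its mean under $\DD$ is therefore at most $\beta wB=r$. Feasible parameters have $\|\theta\|_2\le B\sqrt\kappa$, and $\|x\|_2\le\|x\|$. By symmetrization and contraction~\cite[Ch.~26]{ssbd}, the expected excess absolute error of $\hat\theta$ under $\DD$, over the best feasible parameter, is at most $2BX\sqrt{\kappa/n}\le\varepsilon/10$. By Markov's inequality, $\E^{\DD}\{|\hat\theta^\top x-y|\}\le r+\varepsilon$ with probability at least $9/10$. Since $\PP\le\DD/(1-\beta)$ and clipping does not increase the error, Lemma~\ref{lem:calibrate} applies.

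(ii) The sets $\{(x,y):\theta^\top x\ne y\}$ have VC dimension at most $d+1$. By uniform convergence, $\DD\{\hat\theta^\top x\ne y\}\le\beta+\varepsilon$ with probability at least $9/10$. The clipped error is at most $2$, and we finish in the same way.
\end{proof}

\section{Computational Limits of Learning \\ Against Poisoning Attacks}\label{sec:lower}
Both attacks make the features useless, to an efficient learner, for recognizing a minority class of frequency almost $\min\{r,1\}/2$. Fix $\varepsilon>0$ and choose a rational $p$ such that
\[
0<2p<\min\{r,1\},\qquad \Psi(2p)>\Psi(r)-\varepsilon/2.
\]
Let $M:=\max\{1,\varphi(0)/p\}$ and $\varphi_M:=\min\{\varphi,M\}$. Choose a rational $\alpha>0$ and a power of two $K$ with
\[
\alpha\le\min\{\beta,\ r-2p,\ \varepsilon/(4M)\},\qquad K\ge4/\alpha.
\]
We call a pair $(\DD,\PP)$ \emph{admissible} if
\begin{enumerate}
\item[(a)] under both, $y=-1$ with probability $p$ and $y=1$ otherwise;
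\item[(b)] $y=\theta_*^\top x$ under $\PP$, for some $\theta_*$ with $\|\theta_*\|_*\le B$;
\item[(c)] $\DD\ge(1-\alpha)\PP$;
\item[(d)] they have a label-preserving coupling of cost at most $(2p+\alpha)/B$.
\end{enumerate}
Write $\DD_+$ and $\DD_-$ for the distributions of $x$ given $y=1$ and $y=-1$. The next lemma says that a model can beat $\Psi(r)$ only by telling them apart.

\begin{lemma}\label{lem:template}
An admissible pair consists of the training and clean distributions of a clean-label instance. For a model $h$, put $f_h(x):=\varphi_M(-h(x))/M$. If $|\E^{\DD_+}\{f_h\}-\E^{\DD_-}\{f_h\}|\le\alpha$, then the risk of $h$ exceeds $\Psi(r)-\varepsilon$.
\end{lemma}

\begin{proof}
Since $\alpha\le\beta$ and $(2p+\alpha)/B\le\beta w$, Lemma~\ref{lem:mixture} gives the first claim. For every $t\in[-1,1]$,
\[
(1-p)\varphi_M(t)+p\varphi_M(-t)\ge\Psi(2p).
\]
Indeed, if neither term is truncated, this is~\eqref{eq:psi}. Otherwise the left side is at least $pM\ge\varphi(0)\ge\Psi(2p)$. Consequently,
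\[
\E^{\DD}\{\varphi_M(yh)\}\ge\E^{\DD_+}\{(1-p)\varphi_M(h)+p\varphi_M(-h)\}-M\alpha\ge\Psi(2p)-M\alpha.
\]
By (c), the left side is at most $\E^{\PP}\{\varphi(yh)\}+M\alpha$. Finally, $2M\alpha\le\varepsilon/2$.
\end{proof}

\subsection{The $1$-Norm}
Let $\mathcal H_m$ be the class of models $h$ for which every set $\{x:h(x)>t\}$ is a Boolean combination of at most $m$ open or closed affine halfspaces. The class $\mathcal H_1$ contains all linear models followed by a monotone link, with no bound on the weights. In particular, it contains the models of Theorem~\ref{thm:upper}. Decision trees with $m$ linear splits lie in $\mathcal H_m$. A ReLU network with $j$ hidden units and a monotone link lies in $\mathcal H_{(j+1)2^j}$, as one sees by enumerating the activation patterns.

Our records consist of $k$ categorical attributes in one-hot encoding, so the $1$-norm measures how many attributes are edited. Let $\FF$ be the field with $K$ elements and let $\chi:\FF\to\{\pm1\}$ be a nontrivial additive character. The attributes are indexed by $A:=\FF^3\setminus\{0\}$, and $k:=|A|=K^3-1$. The true model will give each attribute a sign $z_a$ and predict $1+\frac2KS(z)$, where
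\[
S(z):=1+\sum_{a\in A}z_a .
\]
We first construct the distributions of these signs in the two classes. The invariance in part (i) will make the classes hard to distinguish. Part (iii) places almost all the transport cost on the minority class.

\begin{lemma}\label{lem:gadget}
There are distributions $\nu_\pm$ and $\nu'_\pm$ on $\{\pm1\}^A$ such that:
\begin{enumerate}
\item[(i)] $\nu_+$ and $\nu_-$ are invariant under $z\mapsto(z_a\chi(a\cdot g))_{a\in A}$ for every $g\in\FF^3$;
\item[(ii)] $\nu_\pm\ge(1-2/K)\nu'_\pm$, with $S=0$ under $\nu'_+$ and $S=-K$ under $\nu'_-$;
\item[(iii)] $\nu_+$ and $\nu'_+$ have a coupling with expected Hamming distance $1/2$, and $\nu_-$ and $\nu'_-$ have one with expected Hamming distance $(K+1)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\nu_+$, take $z_a=\chi(a\cdot g_0)$ with $g_0$ uniform in $\FF^3$. Invariance is clear, and $S=K^3\one[g_0=0]$. Let $\nu'_+$ be the distribution of $z$ given $g_0\ne0$. To couple the two, replace $g_0=0$ by a uniform nonzero vector. This happens with probability $K^{-3}$ and changes $K^3/2$ signs.

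For $\nu_-$, draw $j_0\in\FF$, $(b_j)_{j\in\FF}\in\FF^{\FF}$ and $g'\in\FF^2$ independently and uniformly. For $a=(a_1,a_2,a_3)\in A$, put
\[
z_a=\begin{cases}
\chi\big(a_1(j_0+j)+a_2b_j\big), & a_2\ne0,\ \text{where } j=a_3/a_2,\\
\chi(a_1g'_1+a_3g'_2), & a_2=0.
\end{cases}
\]
Multiplication by $\chi(a\cdot g)$ amounts to the translations $j_0\mapsto j_0+g_1$, $b_j\mapsto b_j+g_2+jg_3$ and $g'\mapsto g'+(g_1,g_3)$. This proves (i). The field has characteristic two, so summing over $a_1$ in the first case cancels every $j\ne j_0$. The second case, together with the constant $1$ in $S$, is a full character sum over $\FF^2$. Hence
\[
S=K\big(K\one[b_{j_0}=0]-1\big)+K^2\one[g'=0].
\]
Let $\nu'_-$ be the distribution of $z$ given $b_{j_0}\ne0$ and $g'\ne0$. This event has probability at least $1-2/K$, and $S=-K$ on it. To couple the two, replace each of $b_{j_0}$ and $g'$, if it is zero, by a uniform nonzero value. Each replacement changes $K^2/2$ signs. They occur with probabilities $1/K$ and $1/K^2$, which gives (iii).
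\end{proof}

We reduce from Label Cover. An input is a bipartite graph $(U,V,E)$ with a map $\pi_e:\Sigma_V\to\Sigma_U$ on each edge. An assignment gives every vertex a symbol from the alphabet of its side. It satisfies $e=(u,v)$ if $\pi_e$ maps the symbol of $v$ to that of $u$. The \emph{value} is the largest fraction of edges that an assignment satisfies. For every $\delta>0$, there are finite alphabets for which it is NP-hard to distinguish value $1$ from value at most $\delta$~\cite{almss,raz}.

Given $m$, let $\eta:=\alpha/(2k^2)$. Choose a power of two $N$, and then $\delta>0$, such that
\begin{align}\label{eq:params}
2mk^{3/2}N^{-\eta/4}\le\alpha/2,\qquad 2N^{mk}k^3\eta^{-3/2}\sqrt\delta\le\alpha/2.
\end{align}
By adding unused symbols, we may assume $|\Sigma_U|\ge\log_2N$.

A record from $\DD$ is generated as follows. Draw $y$ as in (a), and draw $\sigma\sim\nu_y$. Then run one independent \emph{round} for each $c\in A$:
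\begin{enumerate}
\item Draw an edge $e=(u,v)$ and a string $\xi\in\{\pm1\}^{\Sigma_U}$ uniformly.
\item Independently for each $i\in\Sigma_V$, draw $g_i\in\FF^3$ uniformly subject to $\chi(c\cdot g_i)=\xi_{\pi_e(i)}$. For $a\ne c$, let $\xi^a:=(\chi(a\cdot g_i))_{i\in\Sigma_V}$.
\item Give the pair $(u,\sigma_c\xi)$ to attribute $c$, and $(v,\xi^a)$ to each attribute $a\ne c$.
\item Add noise: independently with probability $\eta$, replace each bit of each of these $k$ strings by a uniform bit.
\end{enumerate}
The category $q_a$ of attribute $a$ is the list of the $k$ pairs that it receives. We use one basis vector $\mathbf e_{a,q}$ for each attribute and each of its possible categories, and one more, $\mathbf e_0$. The feature vector is
\[
x:=\frac1B\Big[\Big(1+\frac2K\Big)\mathbf e_0+\frac2K\sum_{a\in A}\mathbf e_{a,q_a}\Big].
\]
Thus $\|x\|_1=(1+2K^2)/B$. The dimension $d$ and the number of outcomes of the experiment are polynomial in the size of the graph. We first treat satisfiable inputs.

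\begin{lemma}\label{lem:complete}
If the value is $1$, then $(\DD,\PP)$ is admissible for some $\PP$.
\end{lemma}

\begin{proof}
Fix a satisfying assignment. In each of the $k$ pairs of a category $q$, read the bit of the string at the symbol assigned to the vertex. Let the weight of $\theta_*$ on $\mathbf e_{a,q}$ be $B$ times the product of these bits, and let its weight on $\mathbf e_0$ be $B$. Then $\|\theta_*\|_\infty=B$.

Let $g^c$ be the vector $g_i$ of round $c$, where $i$ is the symbol of that round's vertex $v$. Put $g^*:=\sum_cg^c$. Before noise, the bit read in round $c$ is $\chi(a\cdot g^c)$ for $a\ne c$. For $a=c$ it is $\sigma_c\chi(c\cdot g^c)$, because the edge is satisfied. So, if the noise spares the $k^2$ bits that are read,
\[
\theta_*^\top x=1+\frac2KS(z),\qquad z_a:=\sigma_a\chi(a\cdot g^*).
\]
By Lemma~\ref{lem:gadget}(i), $z$ has distribution $\nu_y$ given $y$ and all the choices in steps 1, 2 and 4. We may therefore generate $\DD$ by drawing $z\sim\nu_y$ and setting $\sigma_a=z_a\chi(a\cdot g^*)$.

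Define $\PP$ by this same procedure, but with $z\sim\nu'_y$ and with no noise on the bits that are read. Condition (a) is clear. Lemma~\ref{lem:gadget}(ii) gives (b), and also
\[
\DD\ge(1-2/K)(1-\eta)^{k^2}\PP\ge(1-\alpha)\PP.
\]
For (d), couple the two vectors $z$ by Lemma~\ref{lem:gadget}(iii) and share all other choices. A change in $z_a$ affects only $q_a$, and a change of one category costs $4/(KB)$. The total cost is at most
\[
\frac4{KB}\Big(\frac12+\frac{pK}{2}+k^2\eta\Big)\le\frac{2p+\alpha}{B}.\qedhere
\]
\end{proof}

For inputs of small value, we show that the models in $\mathcal H_m$ cannot detect $\sigma$. We begin with products of functions of single attributes. Let $\vec e\in E^A$ be the list of the edges drawn, and let $\E_\sigma$ denote expectation given $\sigma$.

\begin{lemma}\label{lem:decouple}
Suppose that the value is at most $\delta$. Let $\Phi=\psi(\vec e)\prod_{a\in A}f_a(q_a)$, where $\psi$ and the $f_a$ take values in $[0,1]$. Then, for all $\sigma,\sigma'\in\{\pm1\}^A$,
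\[
|\E_\sigma\{\Phi\}-\E_{\sigma'}\{\Phi\}|\le2k^3\eta^{-3/2}\sqrt\delta .
\]
\end{lemma}

\begin{proof}
To \emph{decouple} round $c$ is to replace $\xi$ in step 3 by an independent uniform string $\xi'$, leaving the strings $\xi^a$ unchanged. Once all $k$ rounds are decoupled, the distribution of $\Phi$ does not depend on $\sigma$. It thus suffices to show that decoupling one more round changes the mean by at most $k^2\eta^{-3/2}\sqrt\delta$.

Condition on all rounds other than $c$, and average over the noise in round $c$. Then $f_c$ becomes a function $F_u(\xi)$, and each other $f_a$ becomes a function $F^a_v(\xi^a)$. Each of these has the form $Tf$, where $f$ takes values in $[0,1]$ and the noise operator $T$ multiplies Fourier coefficients of degree $j$ by $(1-\eta)^j$. With $\Inf_i(F):=\sum_{J\ni i}\hat F(J)^2$, we have
\begin{align}\label{eq:influence}
\sum_i\Inf_i(Tf)\le\max_j\,j(1-\eta)^{2j}\le1/\eta .
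\end{align}
The characters $g\mapsto\chi(a\cdot g)$, $a\in A$, are distinct and nontrivial, hence pairwise independent. So, given the edge, each single string $\xi^a$ is uniform and independent of $(\xi,\xi')$.

Fix the edge $e=(u,v)$. For $t\in\Sigma_U$, let block $t$ consist of $\xi_t$, $\xi'_t$ and the $g_i$ with $\pi_e(i)=t$. The blocks are independent. Replace the bits of $\xi$ by those of $\xi'$ in the argument of $F_u$, one at a time. Let $G_t$ be the coefficient of the $t$-th bit in the multilinear function $F_u$, evaluated at the other bits of the current hybrid string. It does not depend on block $t$, and $\|G_t\|_2^2=\Inf_t(F_u)$. Since $\xi'_t$ has mean zero and is independent of everything else, step $t$ changes the mean of $F_u\prod_{a\ne c}F_v^a$ by
\[
-\E\Big\{\xi_tG_t\prod_{a\ne c}F_v^a\Big\}.
\]
Write $F^a_v=\bar F_a+\Delta_a$, where $\bar F_a$ is the average over the coordinates in $\pi_e^{-1}(t)$. Then
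\[
\|\Delta_a\|_2^2\le I_a(t):=\sum_{i\in\pi_e^{-1}(t)}\Inf_i(F_v^a).
\]
Order $A\setminus\{c\}$, expand the product, and group the terms by their first two factors of the form $\Delta$:
\[
\prod_aF^a_v=\prod_a\bar F_a+\sum_a\Delta_a\prod_{l\ne a}\bar F_l+\sum_{a<b}\Delta_a\Delta_b\prod_{l<b,\,l\ne a}\bar F_l\prod_{l>b}F^l_v .
\]
Given the other blocks, each term with at most one factor $\Delta$ is independent of $\xi_t$, so it contributes zero. In the remaining terms, the factors other than $\Delta_a\Delta_b$ lie in $[0,1]$. As $G_t$ is independent of $\Delta_a$, the pair $a<b$ contributes at most
\[
\E\{|G_t\Delta_a\Delta_b|\}\le\|G_t\Delta_a\|_2\|\Delta_b\|_2\le\sqrt{\Inf_t(F_u)I_a(t)I_b(t)}
\]
in absolute value.

Now fix $a$. By~\eqref{eq:influence}, we can assign symbols independently so that each $u$ gets $t$ with probability at least $\eta\Inf_t(F_u)$, and each $v$ gets $i$ with probability at least $\eta\Inf_i(F^a_v)$. The value is at most $\delta$, so $\eta^2\,\E_e\{\sum_t\Inf_t(F_u)I_a(t)\}\le\delta$. By Cauchy--Schwarz and~\eqref{eq:influence},
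\[
\E_e\Big\{\sum_t\sqrt{\Inf_t(F_u)I_a(t)I_b(t)}\Big\}\le(\delta/\eta^2)^{1/2}\eta^{-1/2}.
\]
There are fewer than $k^2$ pairs. We bounded the absolute change separately for each edge, so the factor $\psi$ does not increase the bound.
\end{proof}

A halfspace with arbitrary weights need not be a short sum of such products. The next proof shows that, because of the noise, it is close to one.

\begin{lemma}\label{lem:sound}
Suppose that the value is at most $\delta$. If $\mathcal E\subseteq\RR^d$ is a Boolean combination of at most $m$ halfspaces, then $|\DD_+(\mathcal E)-\DD_-(\mathcal E)|\le\alpha$.
\end{lemma}

\begin{proof}
Consider one of the halfspaces. It compares a sum $\sum_a\theta_{a,q_a}$ with a threshold. A category consists of a list of vertices and a concatenated string of $|\Sigma_U|+(k-1)|\Sigma_V|$ bits. For each attribute $a$ and each list of vertices, sort the strings by increasing weight $\theta_{a,q}$, breaking ties arbitrarily. Split them into $N$ consecutive \emph{buckets} of equal size.

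The list $\vec e$ determines all the vertices. Given $\vec e$, a \emph{cell} is a product of one bucket per attribute. It is \emph{mixed} if it has points both above and below the threshold, with ties decided as in the halfspace. A mixed cell cannot have a strictly larger bucket index than another mixed cell in every attribute, since every sum in the first would then be at least every sum in the second.

We bound the probability of landing in a mixed cell. Fix $\sigma$ and $\vec e$, and condition on all strings before noise. The $k$ categories are now independent. Let $\mu$ be the largest conditional probability of any bucket of any attribute. We can generate the bucket indices from a uniform point of $[0,1)^k$ by cutting each axis into consecutive intervals of length at most $\mu$. Adding $t(1,\dots,1)$ with $t>\mu$ strictly increases every index. So, on each line in this direction, the parameters $t$ that give mixed cells have measure at most $\mu$. The cube is covered by the segments in this direction that start on its $k$ facets through the origin, and each of these $k$ parametrizations has Jacobian one. The conditional probability of a mixed cell is therefore at most $k\mu$.

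Before noise, the concatenated string of each attribute is uniform. The conditional probability of a bucket with indicator $f$ is the value of $Tf$ at that string. The hypercontractive inequality $\|Tf\|_2\le\|f\|_{1+(1-\eta)^2}$~\cite[Ch.~9]{odonnell} gives
\[
\|Tf\|_2^2\le N^{-2/(1+(1-\eta)^2)}\le N^{-1-\eta/2}.
\]
Summing over the $kN$ buckets yields $\E\{\mu^2\}\le kN^{-\eta/2}$. Thus, for every $\sigma$, a mixed cell occurs with probability at most $k^{3/2}N^{-\eta/4}$.

Do this for each halfspace. Unless one of the $m$ cells is mixed, membership in $\mathcal E$ is determined by $\vec e$ and the $mk$ bucket indices. Hence $\one_{\mathcal E}$ agrees with a fixed Boolean function of these data, except with probability at most $mk^{3/2}N^{-\eta/4}$. The indices of attribute $a$ depend only on $q_a$. So this Boolean function is a sum of $N^{mk}$ functions of the form in Lemma~\ref{lem:decouple}, one for each list of indices. By~\eqref{eq:params}, $|\E_\sigma\{\one_{\mathcal E}\}-\E_{\sigma'}\{\one_{\mathcal E}\}|\le\alpha$. Average over $\sigma\sim\nu_+$ and $\sigma'\sim\nu_-$.
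\end{proof}

We can now prove the main result. An \emph{efficient $\mathcal H_m$-learner} is a randomized algorithm that, on every input, runs in time polynomial in $d$ and returns a rational-valued model in $\mathcal H_m$ that can be evaluated in polynomial time. It may use any polynomial number of samples, and the polynomials may depend arbitrarily on the constants.

\begin{theorem}\label{thm:np}
Let $\|\cdot\|$ be the $1$-norm and let Assumption~\ref{ass:loss} hold. For all $\beta,w,B$ and $\varepsilon>0$, there is a constant $X$ such that the following holds for every $m$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient $\mathcal H_m$-learner achieves risk at most $\Psi(r)-\varepsilon$, with probability at least $2/3$, on every clean-label instance with labels in $\{\pm1\}$ and $\|x\|_1\le X$.
\end{theorem}

\begin{proof}
Take $X=(1+2K^2)/B$ and suppose that such a learner exists. Given a Label Cover input, run the learner on samples from $\DD$. These can be generated in polynomial time, up to an exponentially small error in total variation. For the returned model $h$, compute
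\[
\Gamma:=\max_t|\DD_+\{h>t\}-\DD_-\{h>t\}|
\]
exactly, by enumerating the outcomes of the experiment. Accept if $\Gamma>\alpha$.

If the value is at most $\delta$, Lemma~\ref{lem:sound} shows that we never accept. If the value is $1$, Lemma~\ref{lem:complete} gives an admissible pair. The function $f_h$ of Lemma~\ref{lem:template} is a continuous nondecreasing function of $h$ with values in $[0,1]$. Integrating over its level sets gives $|\E^{\DD_+}\{f_h\}-\E^{\DD_-}\{f_h\}|\le\Gamma$. By Lemma~\ref{lem:template}, we accept whenever the learner succeeds, which has probability more than $1/2$. Hence $\mathrm{NP}\subseteq\mathrm{RP}$.
\end{proof}

\subsection{The $2$-Norm}
The experiments in~\cite{farokhi} use the $2$-norm. We show that the same limit $\Psi(r)$ appears there, with no restriction on the returned model. A \emph{statistical query learner} adaptively submits functions $f(x,y)\in[-1,1]$. An oracle returns $\E^{\DD}\{f\}$ up to an additive error, called the tolerance. Tolerance $\tau$ corresponds to the accuracy of about $\tau^{-2}$ samples. The following pair of variables takes the place of Lemma~\ref{lem:gadget}.

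\begin{lemma}\label{lem:moments}
There are $s>0$ and finitely supported variables $Z_y$, $y=\pm1$, with first three moments $0,s^2,0$, such that $Z_y=y-1$ with probability at least $1-\alpha$ and $\E\{|Z_y-(y-1)|\}\le1-y+\alpha/2$.
\end{lemma}

\begin{proof}
Let $Y=2K-2$ with probability $1/K$, and $Y=-2$ otherwise. Then $\E\{Y\}=0$, $\E\{|Y+2|\}=2$ and $\E\{Y^3\}=8(K-1)(K-2)>0$. For large $R$, put $\omega:=\E\{Y^3\}/(6R^3)$. Independently, let $Y'$ equal $-2R$ with probability $\omega$, $R$ with probability $2\omega$, and $0$ otherwise. Then $Y'$ has mean zero and third moment $-\E\{Y^3\}$. Choose $R$ so large that $3\omega$ and $\E\{|Y'|\}=4\omega R$ are both at most $\alpha/2$. Third moments of independent centred variables add, so $Z_{-1}:=Y+Y'$ has the required properties, with $s^2:=\E\{Z_{-1}^2\}\ge1$. Let $Z_1$ take each of the values $\pm2s^2/\alpha$ with probability $\alpha^2/(8s^2)$, and the value $0$ otherwise.
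\end{proof}

Let $\GG$ be the standard Gaussian distribution on $\RR^{d-1}$. For a real random variable $Z$ and a unit vector $v$, let $\GG_v^Z$ be the distribution of $Zv+(I-vv^\top)g$, where $g\sim\GG$ is independent of $Z$. We include a proof of the hidden-direction bound because our variables have atoms.

\begin{lemma}\label{lem:hidden}
Let $Z$ be finitely supported with first three moments $0,1,0$, and let $\gamma\in(0,1)$. For all large $d$ and every measurable $f:\RR^{d-1}\to[-1,1]$, a uniform unit vector $v$ satisfies $|\E^{\GG_v^Z}\{f\}-\E^{\GG}\{f\}|\le d^{-1+\gamma}$, except with probability at most $\exp(-d^{\gamma/2}/4)$.
\end{lemma}

\begin{proof}
Suppose that the difference exceeds $d^{-1+\gamma}$ on a set $\mathcal S$ of directions of measure $\mu>0$. Let $\bar\GG$ be the average of $\GG^Z_v$ over $v\in\mathcal S$. By Cauchy--Schwarz, the chi-squared divergence of $\bar\GG$ from $\GG$ is at least $d^{-2+2\gamma}$.

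Let $H_j$ be the orthonormal Hermite polynomials and put $c_j:=\E\{H_j(Z)\}$. Then $c_1=c_2=c_3=0$. Cram\'er's inequality $|H_j(t)|\le1.09\,e^{t^2/4}$ gives $c_j^2\le C$, where $C$ depends only on $Z$. For $0<\lambda<1$ and independent $\xi\sim\bar\GG$, $g\sim\GG$, the vector $\lambda\xi+\sqrt{1-\lambda^2}\,g$ has density $1+\sum_{j\ge4}\lambda^jc_j\E_{v\in\mathcal S}\{H_j(v^\top\cdot)\}$ relative to $\GG$. Since $\E\{H_j(v^\top g)H_l(v'^\top g)\}=\one[j=l](v^\top v')^j$, its divergence from $\GG$ is at most $C\sum_{j\ge4}\E_{v,v'\in\mathcal S}\{|v^\top v'|^j\}$. The divergence is weakly lower semicontinuous, so letting $\lambda\uparrow1$ gives
\[
d^{-2+2\gamma}\le C\,\E_{v,v'\in\mathcal S}\Big\{\frac{t^4}{1-|t|}\Big\},\qquad t:=v^\top v'.
\]
Put $b:=d^{-1/2+\gamma/4}$. The event $|t|\le b$ contributes at most $2b^4=2d^{-2+\gamma}$ to the expectation. For fixed $v$, the density of $t$ is at most $\mu^{-1}\sqrt d\,(1-t^2)^{(d-4)/2}$. As $1/(1-|t|)\le2/(1-t^2)$, the event $|t|>b$ contributes at most
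\[
4\mu^{-1}\sqrt d\,(1-b^2)^{(d-6)/2}\le\mu^{-1}\exp(-d^{\gamma/2}/3)
\]
for large $d$. Hence $\mu\le2Cd^2\exp(-d^{\gamma/2}/3)$. Apply the same argument to $-f$ and add the two bounds.
\end{proof}

Hiding the variables of Lemma~\ref{lem:moments} in a random direction gives the second lower bound.

\begin{theorem}\label{thm:sq}
Let $\|\cdot\|$ be the $2$-norm and let Assumption~\ref{ass:loss} hold. Fix $\beta,w,B$, $\varepsilon>0$ and $\gamma\in(0,1)$. Consider any learner that makes at most $\exp(d^{\gamma/3})$ statistical queries of tolerance $d^{-1+\gamma}$. There are a clean-label instance, with labels in $\{\pm1\}$ and $\E^{\DD}\{\|x\|^2\}=O(d)$, and a valid oracle, for which its risk exceeds $\Psi(r)-\varepsilon$ with probability $1-o(1)$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Let $c:=(2p+\alpha/2)/(2p+\alpha)$. For a unit vector $v$, define $\DD$ by drawing $y$ as in (a), drawing $\xi\sim\GG_v^{Z_y/s}$, and setting
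\[
x:=\frac1B\Big(\frac1{\sqrt{1-c^2}},\ \frac sc\,\xi\Big),\qquad\theta_*:=B\big(\sqrt{1-c^2},\ cv\big).
\]
Then $\|\theta_*\|_2=B$ and $\theta_*^\top x=1+Z_y$. Define $\PP$ by replacing $Z_y$ with $y-1$. This replacement costs at most $(2p+\alpha/2)/(Bc)=(2p+\alpha)/B$. By Lemma~\ref{lem:moments}, the pair is admissible.

Let $\DD_0$ be the distribution in which $\xi\sim\GG$ independently of $y$. The oracle answers with the mean under $\DD_0$ whenever this answer is valid, and with the true mean otherwise. Fix the coins of the learner and run it with the answers from $\DD_0$. The resulting queries and model $h$ do not depend on $v$. Apply Lemma~\ref{lem:hidden}, for both labels, to each query and to $f_h$. By a union bound, for all but an $o(1)$ fraction of $v$, all these answers are valid and
\[
|\E^{\DD_+}\{f_h\}-\E^{\DD_-}\{f_h\}|\le2d^{-1+\gamma}\le\alpha .
\]
Lemma~\ref{lem:template} then bounds the risk from below. Averaging over the coins gives a single $v$ for which this happens with probability $1-o(1)$.
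\end{proof}

On these instances, both learners of Theorem~\ref{thm:upper} need only $O(d)$ samples. The instances of Theorems~\ref{thm:np} and~\ref{thm:sq} also satisfy the light-tail assumption of~\cite{farokhi}.

\section{Application to Regression}\label{sec:regression}
The three losses treated in~\cite{farokhi} all satisfy Assumption~\ref{ass:loss}.

\subsection{Linear Regression}
For $\ell(t,y)=|t-y|$, we have $\Psi(r)=\min\{r,1\}$. In the large-sample limit, the rule of~\cite{farokhi} minimizes
\begin{align}\label{eq:source}
\E^{\DD}\{|\theta^\top x-y|\}+\beta wL(\theta),
\end{align}
and the minimum bounds its clean error. Here $L(\theta)=\|\theta\|_*$, which should be read as $\max\{1,\|\theta\|_*\}$ if labels may move. Substituting $\theta_*$ gives the guarantee $2r$.

The factor two is a property of the rule with $L(\theta)=\|\theta\|_*$, and not only of its analysis. Take $d=1$ and $0<\mu<\min\{2r,1\}$. Let $\PP$ put mass $\mu/2$ on each of $\pm(1/B,1)$ and the rest on $(0,0)$. Let $\QQ$ move the first two atoms to $\pm(1/B-w/\mu,1)$. This is a clean-label instance. Since $|\theta x-y|\ge y(y-\theta x)$, the objective~\eqref{eq:source} is at least
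\[
\mu-\theta(\mu-r)/B+r|\theta|/B,
\]
with equality at $\theta=0$. As $|\mu-r|<r$, the unique minimizer is $\theta=0$, whose risk is $\mu$.

So, for $r\le1/2$, the worst-case risk of~\eqref{eq:source} under clean-label attacks is exactly $2r$. Theorem~\ref{thm:upper} lowers it to $r/(1-\beta)$, and Theorems~\ref{thm:np} and~\ref{thm:sq} rule out any constant below $r$.

For $\ell(t,y)=\frac12(t-y)^2$ and $r\le1$, we get $\lambda_r=1-r$ and
\[
\Psi(r)=r(2-r)/2 .
\]
The penalty for this loss in~\cite{farokhi} is quadratic in $\|\theta\|_*$ and grows with the radius of the features. Once predictions are clipped, the attainable risk is at most linear in $B$ and does not depend on that radius.

\subsection{Logistic Regression}
Interpret $(1+t)/2$ as the predicted probability of the label $1$. Let $\ell(t,y)$ be the Kullback--Leibler divergence $\mathrm{KL}\big(\mathrm{Ber}(\frac{1+y}2)\,\|\,\mathrm{Ber}(\frac{1+t}2)\big)$. It is jointly convex, and for $y=\pm1$ it is the logistic loss. For $r\le1$, again $\lambda_r=1-r$, and
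\[
\Psi(r)=-\frac r2\log\frac r2-\Big(1-\frac r2\Big)\log\Big(1-\frac r2\Big).
\]
For clean-label attacks, the exact fit can be relaxed to the margin condition $y\theta_*^\top x\ge1$. It suffices to use the hinge loss in~\eqref{eq:lad}. The proof of Theorem~\ref{thm:upper}(i) then goes through, because $|\clip(t)-y|\le\max\{0,1-yt\}$ for $y=\pm1$. The lower bounds already satisfy this margin condition.

\section{Numerical Example}\label{sec:example}
Table~\ref{tab:example} evaluates the bounds when one record in a thousand is poisoned and $wB=500$, so that $r=1/2$. The computational lower bound and the convex program agree to about $0.1\%$. Exhaustive search is better by a factor of more than $70$. For the same parameters, the worst-case absolute error of~\eqref{eq:source} is $1$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Absolute & Quadratic & Logistic\\
\midrule
Program~\eqref{eq:lad}, upper bound & 0.5005 & 0.3753 & 0.5626\\
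Computational lower bound & 0.5000 & 0.3750 & 0.5623\\
Exhaustive search, upper bound & 0.0020 & 0.0020 & 0.0079\\
\bottomrule
\end{tabular}
\caption{\label{tab:example}Bounds on the worst-case clean risk for $\beta=10^{-3}$ and $wB=500$, as $\varepsilon\to0$.}
\end{table}

\section{Conclusions and Future Work}\label{sec:conc}
Replacing a poisoning attack by a Wasserstein ball loses much statistically. For the two classes of efficient learners studied here, however, the worst-case risk is governed by the radius $\beta w$ of that ball: it is at least $\Psi(\beta wB)$, and a norm-constrained fit attains this up to the factor $1-\beta$. Removing this last factor is open. Theorem~\ref{thm:np} restricts the form of the model, while Theorem~\ref{thm:sq} restricts the access to the data. We do not know whether a polynomial-time learner with unrestricted output and a large polynomial number of samples can beat $\Psi(\beta wB)$ on all instances.

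\end{document}
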